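\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}

\title{Minimax Universal Codes Are Rate-Optimal Learners in Convex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential description length (DDL) predicts generalization error from the codelength that a universal code spends on the last part of the training data. It rests on the idea that a code optimized for compression is also optimized for learning. We prove this, up to constants, for every convex class of iid sources with finite minimax redundancy. No assumption is made on smoothness, dimension or likelihood ratios. Take the exact minimax code for $n$ samples, and a final window containing a fixed fraction of them. The worst-case expected DDL, measured above the entropy, equals the minimax excess log-loss up to a factor that depends only on this fraction. The average of the code's predictions over the window attains that loss. The same code attains the local minimax loss around every source in the class, up to a constant factor and an additive $O(1/n)$. If the densities are also bounded above and below and the window is long enough, the difference of two minimax redundancies has the same order per sample. Examples show that the first result fails without convexity and the last fails without boundedness.
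\end{abstract}

\section{Introduction}

Minimum description length (MDL) ranks models by how well they compress the data \citep{Rissanen86,Grunwald07}. In machine learning the ranking that matters is by generalization error, and the two are on different scales. For a regular model with $d$ parameters, the best code spends about $\frac d2\log n$ nats above the entropy on $n$ samples. The best predictor loses only order $d/n$ on the next sample.

\citet{AHZ19} proposed to remove the discrepancy by subtraction. Their \emph{differential description length} (DDL) is the codelength of $n$ training samples minus that of the first $m$, divided by $n-m$. They argue that a codelength can be minimized one sample at a time, so that the increments of an optimal universal code give the generalization error of an optimal learner. They support this with an analysis of a finite model and with experiments.

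Under a minimax criterion this step needs proof. The code minimizes the worst case of a sum of $n$ terms. It has no evident reason to keep the last $n-m$ terms small for every source, since these may be a small part of the total. Section~\ref{sec:limits} gives a class in which the minimax code loses one bit on every sample, while the best learner has exponentially small loss.

We show that this cannot happen in a convex model. Let $R_n<\infty$ be the minimax redundancy, let $r_n$ be the minimax excess generalization error under log-loss, and fix $m/n\in(0,1)$. For every convex class, the minimax code satisfies
\[
r_n\;\le\;\sup_{P}\,\bigl(\text{expected DDL under }P-\text{entropy of }P\bigr)\;\le\;\text{const}\cdot r_n ,
\]
and its averaged predictions obey the same bounds (Theorem~\ref{thm:main}). The reason is that \emph{every} source in the class has already paid $R_n-O(nr_n)$ after $m$ samples. The code is also locally minimax around each source, up to a constant factor and $O(1/n)$ (Theorem~\ref{thm:local}). For densities bounded above and below and small $m/n$, the difference $R_n-R_m$ is itself of order $nr_n$ (Theorem~\ref{thm:diff}). Throughout, the source belongs to the class, and a feature distribution, if there is one, is known.

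The standard passage from coding to learning averages predictions over the whole sample. It gives $r_n\le R_n/n$ \citep{YB99}, which loses the factor $\log n$ above. One can avoid this loss by designing a different code for the prediction problem \citep{LB04,FF18}. Estimators designed for the purpose are known to be optimal for bounded convex classes \citep{SN23} and for mixtures of finitely many arbitrary densities \citep{CLMQZ26}. Our question is whether the code that is optimal for compression already does the job.

For smooth parametric families, asymptotic expansions show that the minimax code nearly equalizes the redundancy and is close to Jeffreys' mixture \citep{CB94}. For general classes, \citet{MF95} show that any code has redundancy near $R_n$ or above for \emph{most} sources, as weighted by the capacity-achieving prior. In a Poissonized channel model, \citet{GW26} identify the slope of the capacity with the \emph{average} prediction risk under that prior. These results do not compare the increments of the code with $r_n$ at every source of a general class, and we know of no earlier result that does.

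Our proof uses the testing method of \citet{LeCam73} and \citet{Birge83}, in the form familiar from posterior contraction \citep{GGV00}. The usual lower bound on prior mass is replaced by an upper bound that follows from optimality of the code. The main new step is an inequality for convex classes that bounds redundancy in terms of risk (Lemma~\ref{lem:convex}).

\section{Theory}

A sample $z=(x,y)$ lies in a standard Borel space. The training data $Z^n$ are iid from a member $P$ of a known class $\cP$. In supervised learning all members share a feature law $p(x)$ and differ in $P(y|x)$. Mixtures of members then have the same feature law, so the features cancel from all likelihood ratios and we are coding and predicting labels.

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $C$ denotes absolute constants. We write
\[
H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2,\qquad A(P,P')=\int\sqrt{pp'}=1-\tfrac12H^2(P,P').
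\]
Recall that $H$ is a metric, $H^2$ is jointly convex, and $H^2\le D$. Put $B(P,\rho)=\{P'\in\cP:H^2(P,P')\le\rho\}$.

\subsection{Universal Source Coding and Learning}

A code is a distribution $W$ on $n$ samples. A learner maps $Z^n$ to a distribution $\hat P$ for one sample. For a class $\cB$, the minimax redundancy and the minimax excess generalization error are
\[
R_n(\cB)=\inf_W\sup_{P\in\cB}D(P^n\|W),\qquad r_n(\cB)=\inf_{\hat P}\sup_{P\in\cB}E\,D(P\|\hat P).
\]
We omit the argument when it is $\cP$, and we assume $R_n<\infty$. Then also $r_n\le r_0=R_1\le R_n<\infty$.

For a finitely supported prior $\mu$, let $Q_\mu=E_\mu P^n$ and $I_n(\mu)=E_\mu D(P^n\|Q_\mu)$. For every $W$,
\begin{equation}\label{eq:golden}
E_\mu D(P^n\|W)=I_n(\mu)+D(Q_\mu\|W).
\end{equation}
We use the redundancy--capacity theorem \citep{Kemperman74,Haussler97} in the following form. If $R_n(\cB)<\infty$, then $R_n(\cB)$ is the supremum of $I_n(\mu)$ over finitely supported priors on $\cB$, and a unique code attains $R_n(\cB)$. For $\cB=\cP$ we call this code $Q_n$, the \emph{minimax code}.

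Fix $1\le m<n$ and put $\alpha=m/n$. Let $Q_n^{(j)}$ be the law of the first $j$ samples under $Q_n$, and set
\[
\iota_j=\log\frac{dP^j}{dQ_n^{(j)}}(Z^j),\qquad D_j(P)=E\,\iota_j=D(P^j\|Q_n^{(j)}).
\]
The DDL of the code is $\hat C=-\frac1{n-m}\log q_n(Z_{m+1}^n|Z^m)$, where $q_n$ is the density of $Q_n$. This covers both the conditional and the sequential procedure of \citet[Table 1]{AHZ19}, which agree when a single code is used. It exceeds the empirical log-loss of the true source on the same window by $(\iota_n-\iota_m)/(n-m)$. The expected excess, and the learner associated with the code, are
\[
\boxed{\;\Delta(P)=\frac{D_n(P)-D_m(P)}{n-m},\qquad \hat P_{\rm DDL}=\frac1{n-m}\sum_{j=m}^{n-1}Q_n(\,\cdot\,|Z^j).\;}
\]
The chain rule gives $D_{j+1}(P)-D_j(P)=E\,D(P\|Q_n(\cdot|Z^j))$. Hence, by convexity,
\begin{equation}\label{eq:easy}
E\,D(P\|\hat P_{\rm DDL})\le\Delta(P).
\end{equation}

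\begin{theorem}\label{thm:main}
Let $\cP$ be convex with $R_n<\infty$. For every $P\in\cP$,
\begin{equation}\label{eq:equalize}
R_n-C\alpha^{-2}nr_n\le D_m(P)\le D_n(P)\le R_n .
\end{equation}
Consequently,
\[
r_n\le\sup_{P\in\cP}E\,D(P\|\hat P_{\rm DDL})\le\sup_{P\in\cP}\Delta(P)\le\frac{C\,r_n}{\alpha^2(1-\alpha)} .
\]
Moreover, $E|\iota_j-R_n|\le C\alpha^{-2}(nr_n+1)$ for every $P\in\cP$ and $m\le j\le n$.
\end{theorem}

The last statement concerns the codelength of the actual training data. Both at time $m$ and at time $n$, it equals the ideal codelength plus the same penalty $R_n$, up to a mean absolute error $O(nr_n+1)$. DDL cancels this penalty.

Some sources are easier to learn than the worst one. Put $c_\alpha=2^{-32}\alpha^3$, and define the \emph{critical radius} at $P$ by
\[
\rho^*(P)=\sup\Bigl(\{1/m\}\cup\{\rho>0: r_n(B(P,\rho))>c_\alpha\rho\}\Bigr).
\]
Beyond this radius, $n$ samples suffice to learn any member of the ball to within a small fraction of the radius. The next theorem compares $Q_n$ with a learner who is told the critical ball in advance.

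\begin{theorem}\label{thm:local}
Let $\cP$ be convex with $R_n<\infty$. For every $P\in\cP$, with $B^*=B(P,\rho^*(P))$,
\[
r_n(B^*)\le\sup_{P'\in B^*}\Delta(P')\le\frac{C}{\alpha^2(1-\alpha)}\Bigl(r_n(B^*)+\frac1n\Bigr).
\]
\end{theorem}

The remaining procedure of \citet{AHZ19} subtracts the lengths of two separately optimized block codes. Its minimax form is $R_n-R_m$.

\begin{theorem}\label{thm:diff}
Let $\cP$ be convex with $R_n<\infty$. Then $R_n-R_m\le C\alpha^{-2}nr_n$. Suppose in addition that the members of $\cP$ have densities in $[1/b,b]$ with respect to a probability measure, and that $\alpha\le2^{-20}b^{-4}$. Then
\[
R_n-R_m\ge2^{-19}b^{-4}\,nr_n .
\]
\end{theorem}

No attempt has been made to optimize the constants.

\subsection{Analysis}

Call a finitely supported prior $\pi$ a \emph{capacity prior} if it maximizes $I_n$ among priors on its own support. Then $Q_\pi$ is minimax for that support, and so
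\begin{equation}\label{eq:kkt}
D(P^n\|Q_\pi)=I_n(\pi)\quad\text{for every $P$ in the support of $\pi$.}
\end{equation}
Optimizing over finite subsets of $\cP$ gives capacity priors with $I_n(\pi)\to R_n$. By \eqref{eq:golden}, $D(Q_\pi\|Q_n)\le R_n-I_n(\pi)$. Hence $Q_\pi\to Q_n$ in total variation along any such sequence.

The first lemma says that a capacity prior cannot put much mass on a set that is cheap to code. It is closely related to the argument of \citet{MF95}.

\begin{lemma}\label{lem:mass}
Let $\pi$ be a capacity prior. For every class $\cB$ and every code $W$,
\[
\pi(\cB)\le e^{R_n(\cB)-I_n(\pi)},\qquad E_\pi\,e^{-D(P^n\|W)}\le e^{-I_n(\pi)} .
\]
\end{lemma}
\begin{proof}
For any prior $\pi'$ on the support of $\pi$, equations \eqref{eq:kkt} and \eqref{eq:golden} and data processing give
\[
I_n(\pi)=I_n(\pi')+D(Q_{\pi'}\|Q_\pi)\le I_n(\pi')+D(\pi'\|\pi).
\]
For the first claim take $\pi'=\pi(\cdot|\cB)$. For the second take $\pi'(P)\propto\pi(P)e^{-D(P^n\|W)}$ and use $I_n(\pi')\le E_{\pi'}D(P^n\|W)$.
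\end{proof}

The next bounds are due to \citet{HO97}. We include the short proof.

\begin{lemma}\label{lem:HO}
Let $P,P'$ be independent draws from a finitely supported prior $\mu$. Then
\[
-E_P\log E_{P'}e^{-nH^2(P,P')/2}\le I_n(\mu)\le-E_P\log E_{P'}e^{-nD(P\|P')} .
\]
\end{lemma}
\begin{proof}
Let $L=p'(Z^n)/p(Z^n)$ be the likelihood ratio, with $Z^n\sim P^n$. For any conditional distribution $g$ we have $I_n(\mu)\ge E\log[g(P|Z^n)/\mu(P)]$. The choice $g(P'|z^n)\propto\mu(P')\sqrt{p'(z^n)}$ gives $I_n(\mu)\ge-E\log E_{P'}\sqrt L$. Move the expectation over $Z^n$ inside the logarithm and use $A^n\le e^{-nH^2/2}$. For the upper bound, write $I_n(\mu)=-E\log E_{P'}e^{\log L}$ and use the convexity of log-sum-exp.
\end{proof}

We now bound the DDL for an arbitrary class, convex or not. Define
\[
\varrho(P)=\inf\bigl\{\rho_0\ge1/m:\ R_n(B(P,\rho))\le m\rho/64\ \text{ for all }\rho\ge\rho_0\bigr\}.
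\]

\begin{proposition}\label{prop:general}
Let $R_n<\infty$, $P\in\cP$ and $m\le j\le n$. Every capacity prior $\pi$ on $\cP$ satisfies
\begin{equation}\label{eq:aff}
A(P^j,Q_\pi^{(j)})\le\exp\bigl(\tfrac72m\varrho(P)-\tfrac12I_n(\pi)\bigr).
\end{equation}
For the minimax code, $R_n-7m\varrho(P)\le D_j(P)\le R_n$ and $E|\iota_j-R_n|\le18m\varrho(P)$.
\end{proposition}
\begin{proof}
Take $\rho_0>\varrho(P)$, and put $\rho_l=4^l\rho_0$ and $x_l=m\rho_l\ge4^l$. Split the support of $\pi$ into $S_0\subseteq B(P,\rho_0)$ and the shells $S_l\subseteq B(P,\rho_l)\setminus B(P,\rho_{l-1})$, $l\ge1$. Lemma~\ref{lem:mass} gives
\begin{equation}\label{eq:shell}
\pi(S_l)\le e^{x_l/64-I_n(\pi)},\qquad l\ge0 .
\end{equation}

In a nonempty shell $S_l$, $l\ge1$, choose a maximal set of points at pairwise Hellinger distances greater than $\sqrt{\rho_l}/4$. Let $N_l$ be its size. Lemma~\ref{lem:HO}, applied to the uniform prior on this set, gives
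\[
x_l/64\ge R_n(B(P,\rho_l))\ge-\log\bigl(1/N_l+e^{-x_l/32}\bigr).
\]
Since $1-e^{-x/64}\ge1/65$ for $x\ge1$, it follows that $N_l\le65e^{x_l/64}$.

Partition $S_l$ into $N_l$ cells, each within distance $\sqrt{\rho_l}/4$ of one chosen point. The convex hull of a cell stays within that distance of the point, which is at distance more than $\sqrt{\rho_l}/2$ from $P$. Every member of the hull therefore has affinity at most $e^{-\rho_l/32}$ with $P$. Under a mixture of iid laws from the cell, the conditional law of each sample given the earlier ones lies in the hull. Integrating out the samples from last to first shows that such a mixture has affinity at most $e^{-j\rho_l/32}\le e^{-x_l/32}$ with $P^j$.

By subadditivity of the square root, Cauchy--Schwarz and \eqref{eq:shell},
\begin{align*}
A(P^j,Q_\pi^{(j)})&\le\sqrt{\pi(S_0)}+\sum_{l\ge1}\sqrt{N_l\,\pi(S_l)}\;e^{-x_l/32}\\
&\le e^{-I_n(\pi)/2}\Bigl(e^{x_0/128}+9\sum_{l\ge1}e^{-4^l/64}\Bigr)\le28\,e^{x_0/128-I_n(\pi)/2}.
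\end{align*}
As $x_0\ge1$, we have $28e^{x_0/128}\le e^{7x_0/2}$. Letting $\rho_0\downarrow\varrho(P)$ proves \eqref{eq:aff}.

Affinity is continuous in total variation, so we may pass to $Q_n$ and obtain
\[
E\,e^{(R_n-\iota_j)/2}\le e^{7m\varrho(P)/2}.
\]
Jensen's inequality gives the lower bound on $D_j(P)$. The upper bound is $D_j(P)\le D_n(P)\le R_n$. Markov's inequality gives $\Pr\{R_n-\iota_j>7m\varrho(P)+t\}\le e^{-t/2}$, so $E(R_n-\iota_j)_+\le7m\varrho(P)+2\le9m\varrho(P)$. Finally, $E\iota_j\le R_n$ implies $E|\iota_j-R_n|\le2E(R_n-\iota_j)_+$.
\end{proof}

It remains to bound the redundancy of a Hellinger ball. Without a bound on likelihood ratios, a small ball can be arbitrarily expensive to code. In a convex class, however, the cost of the early samples is controlled by the risk at the final sample size. A mixture of $t$ unknown sources, observed $n$ times, contains $t$ learning problems with about $n/t$ samples each.

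\begin{lemma}\label{lem:convex}
Let $\cB$ be convex with $R_n(\cB)<\infty$, and suppose that $H^2\le\Lambda$ for all pairs of its members. For every $u\in(0,1]$,
\[
R_n(\cB)\le n\Bigl(\frac{2\,r_n(\cB)}{u^2}+4u\Lambda\Bigr).
\]
\end{lemma}
\begin{proof}
Fix a finitely supported prior $\mu$ on $\cB$, with mean $\bar P\in\cB$. Take densities with respect to $\bar P$. They are bounded, and the density $p$ of $P\sim\mu$ has mean $1$ at almost every point. Let $\hat p_{(j)}$ be its posterior mean after $j$ samples. For a continuous convex $g$ on $[0,\infty)$ that is smooth on $(0,\infty)$, define
\[
\Gamma_j[g]=E\int\bigl[g(p)-g(\hat p_{(j)})\bigr]\,d\bar P=E\int\!\!\int_{\hat p_{(j)}}^{p}(p-v)\,g''(v)\,dv\,d\bar P .
\]
The second form follows from Taylor's formula, because the linear term has conditional mean zero. Thus $\Gamma_j[g]$ is nonnegative, and it is linear and increasing in $g''$. By Jensen's inequality it is nonincreasing in $j$.

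Put $\psi_c(v)=(v+c)\log(v+c)$, so that $\psi_c''(v)=1/(v+c)$. Then $\Gamma_j[\psi_0]$ is the Bayes prediction risk after $j$ samples, and the chain rule gives $I_n(\mu)=\sum_{j<n}\Gamma_j[\psi_0]$.

\emph{Step 1: mixing.} Draw $p_1,\dots,p_t$ independently from $\mu$, and draw $n$ samples from their average, which belongs to $\cB$. Reveal which component produced each sample. This can only lower the Bayes risk. Let $N_i$ be the number of samples from component $i$, and let $\hat p_i$ be the posterior mean of $p_i$ given these samples. The Bayes predictor is the average of the $\hat p_i$, so
\[
r_n(\cB)\ge\frac1t\,E\int\Bigl[\psi_0\Bigl(\sum_ip_i\Bigr)-\psi_0\Bigl(\sum_i\hat p_i\Bigr)\Bigr]d\bar P
=\frac1t\sum_{i=1}^tE\int\bigl[\psi_{c_i}(p_i)-\psi_{c_i}(\hat p_i)\bigr]d\bar P ,
\]
where $c_i=\sum_{l<i}p_l+\sum_{l>i}\hat p_l$.

Condition on the component labels and fix the point of integration. Then $c_i$ is independent of $(p_i,\hat p_i)$ and has mean $t-1$. The function
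\[
c\mapsto E\bigl[\psi_c(p_i)-\psi_c(\hat p_i)\bigr]=E\int_{\hat p_i}^{p_i}\frac{p_i-v}{v+c}\,dv
\]
is convex and nonincreasing. By Jensen's inequality, replacing $c_i$ by $t$ does not increase the $i$th term. Hence $r_n(\cB)\ge E\,\Gamma_N[\psi_t]$, where $N$ is binomial with parameters $n$ and $1/t$.

For $0\le j<n$ take $t=\lceil2n/(j+1)\rceil\le3n/(j+1)$. Markov's inequality gives $\Pr\{N\le j\}\ge1/2$, and therefore
\begin{equation}\label{eq:mix}
\Gamma_j[\psi_t]\le2r_n(\cB).
\end{equation}

\emph{Step 2: removing the shift.} With $\delta=u^2t$,
\[
\frac1v=\frac1{v+\delta}+\frac{\delta}{v(v+\delta)}\le\frac1{u^2}\cdot\frac1{v+t}+u\sqrt t\cdot\frac1{2v^{3/2}} .
\]
The last fraction is $g''(v)$ for $g(v)=-2\sqrt v$, and $\Gamma_j[g]\le\Gamma_0[g]=E\,H^2(P,\bar P)\le\Lambda$. Together with \eqref{eq:mix}, this gives
\[
\Gamma_j[\psi_0]\le\frac{2r_n(\cB)}{u^2}+u\Lambda\sqrt{\frac{3n}{j+1}} .
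\]
Sum over $j<n$, using $\sum_{j<n}(j+1)^{-1/2}\le2\sqrt n$, and take the supremum over $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The lower bound follows from \eqref{eq:easy}. Write $\rho^*=\rho^*(P)$, and take $P'\in B^*$ and $\rho>\rho^*$. The ball $B(P',\rho)$ is convex and has squared diameter at most $4\rho$. It is contained in $B(P,4\rho)$, so its minimax risk is at most $4c_\alpha\rho$. Lemma~\ref{lem:convex} with $u=2^{-11}\alpha$ gives
\[
R_n(B(P',\rho))\le n\bigl(2^{-7}\alpha\rho+2^{-7}\alpha\rho\bigr)=m\rho/64 .
\]
Thus $\varrho(P')\le\rho^*$. If $\rho^*>1/m$, there are radii $\rho\le\rho^*$ arbitrarily close to $\rho^*$ for which $r_n(B^*)\ge r_n(B(P,\rho))>c_\alpha\rho$. In either case,
\begin{equation}\label{eq:rho}
m\varrho(P')\le m\rho^*\le1+2^{32}\alpha^{-2}\,n\,r_n(B^*).
\end{equation}
Proposition~\ref{prop:general} gives $\Delta(P')\le7m\varrho(P')/(n-m)$, which completes the proof.
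\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rho}, $m\varrho(P)\le1+2^{32}\alpha^{-2}nr_n$ for every $P$. Proposition~\ref{prop:general} now gives the last assertion, and it gives \eqref{eq:equalize} with an extra additive constant. We remove that constant.

Let $\Lambda$ be the squared Hellinger diameter of $\cP$. Suppose two members satisfy $H^2(P_0,P_1)=h\le1/n$. Then $A(P_0^n,P_1^n)\ge1/2$, so the minimum of their $n$-sample densities has integral at least $1/8$. Every $\hat P$ satisfies $D(P_0\|\hat P)+D(P_1\|\hat P)\ge h/2$, and hence $r_n\ge h/32$. By convexity every $h\in(0,\Lambda)$ occurs, so
\[
r_n\ge\min(\Lambda,1/n)/32 .
\]
If $\Lambda>1/n$, then $nr_n\ge1/32$ absorbs the additive constant. If $\Lambda\le1/n$, Lemma~\ref{lem:convex} with $u=1$ gives $R_n\le130nr_n$, and \eqref{eq:equalize} follows from $D_m(P)\ge0$. The bounds on risk and DDL follow from \eqref{eq:equalize} and \eqref{eq:easy}.
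\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
For a capacity prior $\pi$, inequality \eqref{eq:aff} and Jensen's inequality give
\[
R_m\ge I_m(\pi)\ge I_n(\pi)-7m\sup_P\varrho(P).
\]
Let $I_n(\pi)\to R_n$ and use the two cases of the preceding proof. This gives the upper bound.

For the lower bound, let $\|\cdot\|$ be the $L^2$ norm for the reference measure. Within $\cP$,
\begin{equation}\label{eq:compare}
D(P\|P')\le b\|p-p'\|^2\le4b^2H^2(P,P').
\end{equation}
We may assume that $\Lambda>0$. The plan is to find a small ball that is hard to code and to attach a copy of it to every source.

\emph{Step 1: a hard ball.} Put $k=2\lfloor n/(64b^2)\rfloor$. Since $m\ge1$ forces $n\ge2^{20}b^4$, we have $n/(64b^2)\le k\le n/(32b^2)$. Let $\sigma$ be the supremum of those $\rho$ for which $R_k(B(P,\rho))>k\rho/128$ for some $P\in\cP$. It is finite because $R_k<\infty$.

By Lemma~\ref{lem:HO}, two points with $H^2=h\le1/k$ have $k$-sample redundancy at least $-\log\frac{1+e^{-kh/2}}2\ge kh/8$. Hence $\sigma\ge\min(\Lambda,1/k)$. Proposition~\ref{prop:general} and \eqref{eq:easy}, applied with $(k,k/2)$ in place of $(n,m)$, give $r_n\le r_k\le7\max(\sigma,2/k)$. Also $r_n\le4b^2\Lambda$ by \eqref{eq:compare}. Use the first bound if $\Lambda\ge1/k$ and the second otherwise, to get $r_n\le14b^2\sigma$.

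Choose $\rho\ge\sigma/2$ and a capacity prior $\pi$ for $k$ samples, supported in a ball $B(P,\rho)$, such that $G:=I_k(\pi)>k\rho/128$.

\emph{Step 2: adding it to another prior.} Let $\mu$ be any finitely supported prior on $\cP$. Consider the source $(P_1+P_2)/2$, with independent $P_1\sim\mu$ and $P_2\sim\pi$. Let $(P_1',P_2')$ be an independent copy, and put $d_i=p_i-p_i'$ and $s=n/(32b)$. Lemma~\ref{lem:HO} and \eqref{eq:compare} give
\[
R_n\ge-E_{P_1,P_2}\log E_{P_1'}T,\qquad T=E_{P_2'}\,e^{-s\|d_1+d_2\|^2}.
\]
We bound $T$ in two ways. First, let $w$ be the $L^2$ projection of $p_2+d_1$ onto the convex hull of the support of $\pi$. Then $w$ is a density in $\cP$, and $\|d_1+d_2\|\ge\|w-p_2'\|$. Since $s\ge kb$, inequality \eqref{eq:compare} and Lemma~\ref{lem:mass} give
\[
T\le E_{P_2'}e^{-kD(P_2'\|w)}\le e^{-G}.
\]
Second, $\|d_1+d_2\|^2\ge\|d_1\|^2/2-\|d_2\|^2$, and $s\|d_2\|^2\le16sb\rho=n\rho/2\le2^{12}b^2G$. Thus
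\[
T\le\exp\bigl(2^{12}b^2G-s\|d_1\|^2/2\bigr).
\]
Take the geometric mean of the two bounds, with weight $\beta=2^{-14}b^{-2}$ on the second. The assumption on $\alpha$ says that $\beta s/2\ge mb$, so
\[
T\le\exp\bigl(-G/2-mD(P_1\|P_1')\bigr).
\]
The upper bound in Lemma~\ref{lem:HO} now gives $R_n\ge G/2+I_m(\mu)$. Taking the supremum over $\mu$ yields $R_n-R_m\ge k\sigma/512\ge2^{-19}b^{-4}nr_n$.
\end{proof}

\subsection{Limits of the Relationship}\label{sec:limits}

Neither of the two structural assumptions can simply be deleted, even on a finite alphabet.

\begin{proposition}\label{prop:examples}
(a) For every $n\ge2$ there is a finite class with $r_k\le2n2^{-k}$ for $1\le k\le n$, whose minimax code has $\sup_P\Delta(P)\ge\log2$ for every $m$.

(b) For every sufficiently large fourth power $n$ there is a convex class on a finite alphabet with $nr_n\ge\lfloor\log n\rfloor/40$, while $R_n-R_m$ is bounded by a function of $\alpha$ alone.
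\end{proposition}
\begin{proof}
(a) Let $K=4^n$. Take the point mass $\delta_0$ together with $P_a=(\delta_0+\delta_a)/2$ for $1\le a\le K$. The uniform mixture of the $P_a^n$ has redundancy $(1-2^{-n})\log K$ at each $P_a$. At $\delta_0$ its redundancy is $n\log2$, which is no larger. By \eqref{eq:golden} it is therefore the minimax code. It gives $j$ zeros probability $2^{-j}$, so $\Delta(\delta_0)=\log2$.

Now consider the learner that outputs $P_a$ if it sees $a\neq0$. Otherwise it outputs $\delta_0$ mixed, with weight $2^{-k}$, with the uniform law on $\{1,\dots,K\}$. Its risk is at most $2^{1-k}$ at $\delta_0$, and at most $2^{-k-1}\log(2^kK)$ at $P_a$.

(b) Let $d=\lfloor\log n\rfloor$ and $\epsilon=n^{-1/2}$. The class consists of the distributions
\[
P(i)=\lambda+\epsilon u_i\quad(1\le i\le4),\qquad P(4+i)=\lambda v_i/n\quad(1\le i\le d),
\]
with $\lambda\in[0,1/8]$ and $u_i,v_i\in[0,1]$. The remaining mass, at least $1/4$, is on the symbol $0$. The constraints are linear in $(P,\lambda)$, so the class is convex.

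Take $\lambda=1/8$, $u=0$ and $v$ uniform on $\{0,1\}^d$. Changing one $v_i$ changes the law of the sample by at most $1/8$ in total variation. So for any learner, the symbol $4+i$ contributes at least $\frac78\cdot\frac14\cdot\frac1{8n}\ge\frac1{40n}$ to the mean of $H^2(P,\hat P)$. Hence $nr_n\ge d/40$.

Next take $\lambda=0$, and let $u$ be uniform on the grid of $n$ points with spacing $n^{-1/4}$. Two points that differ by $g\in\mathbb Z^4$ grid steps have $H^2\ge|g|^2/(4n)$. Lemma~\ref{lem:HO} gives
\[
R_m\ge\log n-\log\sum_{g\in\mathbb Z^4}e^{-\alpha|g|^2/8}.
\]

It remains to show that $R_n\le\log n+O(1)$. Put $\lambda_l=2^l\epsilon$ for $0\le l\le L$, where $\lambda_L\in[1/8,1/4)$. Assign $P$ to the first level $l$ with $\lambda\le\lambda_l$. Form $\tilde P$ by rounding $\sqrt{P(1)},\dots,\sqrt{P(4)}$ up to multiples of $n^{-1/2}$, giving each of the last $d$ symbols mass $\lambda_l/n$, and adjusting the mass at $0$. The bound $D(P\|\tilde P)\le\sum(P-\tilde P)^2/\tilde P$ gives $nD(P\|\tilde P)\le d\lambda_l+O(1)$.

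At level $l$ there are $O(\sqrt{n\lambda_l})$ choices for $\tilde P(1)$. Given this value, there are $O(\lambda_l^{-1/2})$ choices for each of $\tilde P(2),\tilde P(3),\tilde P(4)$. This makes $O(n2^{-l})$ distributions. Mix their $n$-fold products uniformly within each level, and give level $l$ weight proportional to $2^{-l/2}$. The redundancy at level $l$ is at most
\[
\log n-\tfrac l2\log2+d\lambda_l+O(1).
\]
This expression is convex in $l$, and it is at most $\log n+O(1)$ both at $l=0$ and at $l=L$.
\end{proof}

In example (b) the ways of computing DDL separate. The conditional codelength of a single minimax code has the right worst-case order, by Theorem~\ref{thm:main}. The difference of two minimax redundancies is too small by a factor of order $\log n$.

\subsection{Use for Model Selection}

Consider finitely many classes $\cP_h$, each with finite minimax redundancy, and positive weights $w_h$ that sum to one. A subscript $h$ indicates the code, DDL or learner of the class $\cP_h$.

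One can average the models or select among them. For averaging, let $\hat P_{\rm av}$ be the average over $j=m,\dots,n-1$ of the predictions of the conditional code $\sum_hw_hQ_{n,h}(z_{m+1}^n|z^m)$. For selection, let $\hat h$ minimize $(n-m)\hat C_h+2\log(1/w_h)$. With equal weights this picks the smallest DDL, as in \citet{AHZ19}.

\begin{corollary}\label{cor:select}
For every $h$ and every $P\in\cP_h$,
\[
E\,D(P\|\hat P_{\rm av})\le\Delta_h(P)+\frac{\log(1/w_h)}{n-m},\qquad
E\,H^2(P,\hat P_{{\rm DDL},\hat h})\le\Delta_h(P)+\frac{2\log(1/w_h)}{n-m}.
\]
If $\cP_h$ is convex and $\alpha$ is fixed, both are $O\bigl(r_n(\cP_h)+n^{-1}\log(1/w_h)\bigr)$.
\end{corollary}
\begin{proof}
The mixture is at least $w_h$ times its $h$th component. The first bound follows from this, the chain rule and convexity.

The second uses the argument of \citet{BC91}. For each model $g$ put
\[
L_g=\log\frac{p(Z_{m+1}^n)}{q_{n,g}(Z_{m+1}^n|Z^m)},\qquad V_g=\sum_{j=m}^{n-1}H^2\bigl(P,Q_{n,g}(\cdot|Z^j)\bigr).
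\]
Since $(1-H^2/2)e^{H^2/2}\le1$, successive conditioning gives $E\,e^{(V_g-L_g)/2}\le1$. Also
\[
V_{\hat h}\le L_{\hat h}+2\log(1/w_{\hat h})+2\log\sum_gw_ge^{(V_g-L_g)/2}.
\]
By the choice of $\hat h$, the first two terms sum to at most $L_h+2\log(1/w_h)$. The last term has nonpositive mean, and $EL_h=(n-m)\Delta_h(P)$. Convexity of $H^2$ gives the second bound. The final statement follows from Theorem~\ref{thm:main}.
\end{proof}

Thus DDL adapts to the minimax generalization error $r_n(\cP_h)$ of a correct convex model. The same argument applied to the full description length gives $R_n(\cP_h)/n$ in its place.

\section{Hyperparameter Selection in Machine Learning}

Theorem~\ref{thm:main} covers the finite-feature model of \citet{AHZ19}, also under convex constraints such as monotonicity or smoothness of $P(1|x)$. It also covers ensembles that mix finitely many fixed probabilistic predictors. Probabilities may equal $0$ or $1$.

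Many other models are not convex as sets of distributions. For these, Proposition~\ref{prop:general} still applies if relative entropy is comparable to Hellinger distance. The price is a constant fraction of the sample.

\begin{theorem}\label{thm:nonconvex}
Let $\cP$ be any class in which $D(P\|P')\le\kappa H^2(P,P')$ for all pairs, where $\kappa\ge1$. With $k=\lfloor m/(128\kappa)\rfloor$,
\[
r_n\le\sup_{P\in\cP}\Delta(P)\le\frac C{1-\alpha}\Bigl(r_k+\frac1n\Bigr).
\]
\end{theorem}
\begin{proof}
The assumption gives $R_n\le2\kappa n<\infty$. To code a source in $B(P,\rho)$, use $P$ for the first $k$ samples. For the rest, use a nearly minimax learner trained on those $k$ samples. This shows that $R_n(B(P,\rho))\le k\kappa\rho+nr_k\le m\rho/128+nr_k$. Hence $m\varrho(P)\le\max(1,128nr_k)$. Apply Proposition~\ref{prop:general} and \eqref{eq:easy}.
\end{proof}

\subsection{Linear Regression}

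Let $y=f(x)+\mathcal N(0,1)$, where $f$ ranges over any set of functions bounded by $F$ in absolute value. An example is linear functions of bounded features, with a norm or sparsity constraint as the hyperparameter. For two such functions put $s=(f(x)-f'(x))^2/8\le F^2/2$. At $x$, the relative entropy is $4s$ and the squared Hellinger distance is $2(1-e^{-s})\ge2s/(1+s)$. So Theorem~\ref{thm:nonconvex} holds with $\kappa=2+F^2$, and Corollary~\ref{cor:select} applies to the choice of constraint.

\subsection{Neural Networks}

Consider binary classifiers of any architecture whose output probabilities are clipped to $[\delta,1-\delta]$. Likelihood ratios are at most $1/\delta$, so
\[
D(P\|P')\le\int\frac{(p-p')^2}{p'}\le\frac4\delta H^2(P,P').
\]
Theorem~\ref{thm:nonconvex} holds with $\kappa=4/\delta$. Identifiability of the weights and nonsingular Fisher information are not needed. The statement concerns the minimax code of the network class. It says nothing about codes obtained by gradient training.

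\section{Conclusion}

In a convex model with finite redundancy, the minimax universal code learns at the minimax rate, and its worst-case differential description length measures that rate. The code is defined without reference to prediction, and it works for any fixed split point $\alpha\in(0,1)$. The proof uses the fact that the code comes from capacity priors, and not only the size of its redundancy.

The results concern well-specified models and predictions averaged over a window. We have not bounded the relative entropy of the last prediction alone, and we do not know whether the lower bound in Theorem~\ref{thm:diff} holds for every fixed $\alpha<1$. Computing the minimax code is a separate problem.

\end{document}
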